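# Sharp Bounds on the Number of Correction Steps in Generalized Riemannian Newton Methods under Tilt Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Riemannian Newton method of Shi and Chao uses a correction step, which returns a point of the subdifferential graph whose residual is at most $L$ times the current error, together with a generalized Hessian at that point. We determine how many correction steps are needed to reach accuracy $\varepsilon\to0$ when a method sees this graph near the corrected points and uses no function values. The setting is a small tilt of a prox-regular, subdifferentially continuous function with a tilt stable minimizer, on a manifold of dimension $n\ge2$. If the solution map is $\kappa$-Lipschitz and $\kappa L$ exceeds an absolute constant, the worst-case number is $(\kappa L)^n\log(1/\varepsilon)/\log(\kappa L)$, up to a factor $C^n$. For $C^2$ functions, the worst-case bound $o(\log(1/\varepsilon))$ given by superlinear convergence cannot be improved. For almost every tilt, however, $(n+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ steps suffice, without semismoothness. The constant $n$ is optimal, even for $C^2$ functions and for proximal corrections with an arbitrarily small fixed relative error.

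**Keywords:** Riemannian tilt stability, generalized Newton methods, correction step, oracle complexity, quantitative differentiation

**MSC Classification:** 49J53, 49M15, 90C31, 90C60

## 1 Introduction

Let $M$ be a Riemannian manifold of dimension $n\ge2$, and let $\bar x$ be a Riemannian tilt stable minimizer of a prox-regular and subdifferentially continuous function $f:M\to\overline{\mathbb R}$. For small $v\in T_{\bar x}M$, the problem

$$(P_v)\qquad \min_x\ f_v(x):=f(x)-\langle v,\exp_{\bar x}^{-1}(x)\rangle \tag{1.1}$$

has a unique solution $x_v$ near $\bar x$. The generalized Riemannian Newton method of Shi and Chao [1, Algorithm 1], applied to $(P_v)$, alternates two operations. A *correction step* replaces the iterate $x$ by a pair $(\hat x,\hat y)\in\operatorname{gph}\partial_Rf_v$ with

$$d(\hat x,x_v)+\|\hat y\|_{\hat x}\le L'\,d(x,x_v), \tag{1.2}$$

where $L'$ is a constant. A Newton step is then taken from this pair. Under tilt stability and g-semismoothness, [1, Theorem 4.2] gives superlinear convergence, so accuracy $\varepsilon$ costs $o(\log(1/\varepsilon))$ correction steps.

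This leaves two questions. Can a better choice of iterates give an explicit rate? And what remains true without semismoothness? We answer both for all methods that observe $\operatorname{gph}\partial_Rf_v$ near the corrected points. Such methods may use any retraction, unlimited memory and randomization, but no function values. Let $\kappa$ and $L$ be the constants of tilt stability and of the correction step in normal coordinates. As $\varepsilon\to0$, the optimal numbers of correction steps are as follows.

| Hypotheses | Worst tilt | Almost every tilt |
|---|---|---|
| Tilt stability | $\dfrac{(\kappa L)^n}{\log(\kappa L)}\log\dfrac1\varepsilon$, up to a factor $C^n$, for large $\kappa L$ | $(n+o(1))\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ |
| Tilt stability and $f\in C^2$ | $o(\log(1/\varepsilon))$, with arbitrarily slow improvement over $\log(1/\varepsilon)$ | $(n+o(1))\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ |

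The first column is given by Theorems 3.2, 3.3 and 4.4, together with [1, Theorem 4.2]. The second is given by Theorems 4.1 and 4.3. Thus, for almost every tilt, the optimal error after $k$ correction steps is $k^{-(1/n+o(1))k}$. The exponent is set by the dimension of the manifold, and semismoothness does not improve it. The lower bounds in the second row hold even when every correction is a proximal step in normal coordinates, solved to a fixed relative tolerance as small as one likes.

We next describe the closest earlier work.

**Newton methods with a correction step.** Nonsmooth Newton methods go back to [3, 4], and [3] shows that the Newton iteration can fail for a Lipschitz equation. Condition (1.2) is the Riemannian form of the approximation step of Gfrerer and Outrata [5]. Newton methods for tilt stable minimizers are studied in [6]. Recent work treats semilocal convergence [7], corrections for degenerate projection problems [8], and lazy Hessian updates [9]. These papers analyze particular algorithms for semismooth problems. Semismoothness on an open set forces strict differentiability almost everywhere [10], which a Lipschitz map need not have. We know of no earlier lower bound covering all methods based on (1.2). Relative error criteria of the kind we use for proximal steps are due to Solodov and Svaiter [11].

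**Rates and complexity.** Our model follows the local oracle approach of [12], except that the oracle chooses the point at which information is given. Rates of the form $(C/k)^{k/2}$ are known for quasi-Newton methods under Lipschitz-type conditions on the Hessian [13]. For nonsmooth BFGS, the tilt modulus does not control even the linear rate [14]. Zero finding has been studied on average over random smooth functions [15]. Generic tilts and random perturbations of the data appear in [16] and [17]. In our almost-everywhere results, the function and the correction step are both chosen in the worst way.

**Quantitative differentiation and secant updates.** Lemma A.1 is a variant of Dorronsoro's theorem [18] on affine approximation at most scales, and is proved by standard techniques. An example of Jones and Fang, discussed in [19], shows that uniform affine approximation is worse than mean-square approximation in higher dimensions. Our construction in Section 4 exploits the same phenomenon, using sparse bumps to conceal the digits of the solution. Algorithm B combines Wolfe's secant matrix [20] with the determinant exchange rule for barycentric spanners [21].

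Section 2 sets up the model. Section 3 treats an arbitrary tilt without semismoothness. Section 4 determines the optimal superlinear rates, and Section 5 concludes.

## 2 Preliminaries

We identify $T_{\bar x}M$ with $\mathbb R^n$, where $n\ge2$ throughout. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(z,r)$ for a closed ball, and $\omega_n$ for the volume of $B(0,1)$.

### 2.1 Tilt stability in normal coordinates

Assume that $\varphi:=f\circ\exp_{\bar x}$ is lower semicontinuous, and is prox-regular and subdifferentially continuous at $0$ for $0$. Assume also that $\bar x$ is a Riemannian tilt stable minimizer [1, Definition 4].

By [1, Lemma 3.1], $x_v=\exp_{\bar x}(S(v))$, where $S(v)$ minimizes $\varphi-\langle v,\cdot\rangle$ over a fixed neighborhood of $0$. Fix $a,\kappa>0$ such that

$$S(0)=0,\qquad |S(w)-S(w')|\le\kappa|w-w'|\quad\text{for }w,w'\in B(0,a). \tag{2.1}$$

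Adding the minimality inequalities for two tilts shows that $S$ is monotone.

By [2, Theorem 1.3], the graph of $\partial\varphi$ near $(0,0)$ consists exactly of the pairs $(S(w),w)$. By the chain rule [1, Proposition 3.2], the corresponding points of $\operatorname{gph}\partial_Rf_v$ are given by

$$\hat x=\exp_{\bar x}(S(w)),\qquad D\exp_{\bar x}(S(w))^*\hat y=w-v.$$

Since $\exp_{\bar x}$ is a diffeomorphism near $0$ and (2.1) holds, condition (1.2) is locally equivalent to (2.2) below, up to the value of the constant. We measure errors in these coordinates. Using the Riemannian distance changes none of the asymptotic statements.

### 2.2 Correction steps and methods

**Definition 1** (correction step) A correction step with constant $L$ for $(P_v)$ assigns to each trial point $s\in B(0,a)$ a vector $w\in B(0,a)$ with

$$|w-v|\le L|s-S(v)|. \tag{2.2}$$

A *call* at $s$ returns the *answer* $(S(w),w)$. Its *residual* is $|w-v|$.

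**Definition 2** (inexact proximal step) Let $\lambda>0$ and $\sigma\in(0,1)$. A $(\lambda,\sigma)$-proximal step for $(P_v)$ assigns to $s$ a vector $w$ with

$$|S(w)-s+\lambda(w-v)|\le\sigma\lambda|w-v|. \tag{2.3}$$

The left side of (2.3) vanishes at the exact local proximal point. Every $(\lambda,\sigma)$-proximal step satisfies (2.2) with $L=1/((1-\sigma)\lambda)$, because (2.3) and monotonicity give

$$(1-\sigma)\lambda|w-v|^2\le\langle s-S(w),w-v\rangle\le\langle s-S(v),w-v\rangle.$$

**Definition 3** (method) A method chooses trial points $s^1,s^2,\dots$. Each may depend on $M$, $\bar x$, $v$, the constants above, a random seed, the previous answers $(S(w),w)$, and the germs of $S$ at these points $w$. We assume that the trial points are jointly measurable in the seed, the tilt and the parameters of our examples. We denote by $N(\varepsilon)$ the number of calls up to and including the first answer with $|S(w)-S(v)|\le\varepsilon$. If there is none, $N(\varepsilon)=\infty$.

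The germ of $S$ at $w$ determines $\operatorname{gph}\partial_Rf_v$ near the corrected point. It therefore determines all the graphical derivatives, coderivatives and generalized Jacobians listed in [1, Section 4]. With any of these and any retraction, [1, Algorithm 1] is a method in our sense.

Our two algorithms are deterministic and do not use germs. For them we put

$$\Lambda:=\kappa L,\qquad R:=\frac{a}{4+(4n+2)\kappa},$$

and assume $|v|\le R$. We also assume $\Lambda\ge2$, which can be arranged by enlarging $L$. Both start from the pair $(S(0),0)=(0,0)$, whose residual is at most $R$.

### 2.3 Functions with a prescribed solution map

Let $\psi:\mathbb R^n\to\mathbb R$ be strongly convex, with a Lipschitz gradient and $\nabla\psi(0)=0$. Its conjugate $\psi^*$ has the same properties. On any $M$, define

$$f:=\psi^*\circ\exp_{\bar x}^{-1}\ \text{ on a closed normal ball around }\bar x,\qquad f:=\infty\ \text{ elsewhere}. \tag{2.4}$$

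Then $f$ satisfies the assumptions of Section 2.1, and $S=\nabla\psi$ near $0$. For these examples we put $S=\nabla\psi$ on all of $\mathbb R^n$ and allow calls at every $s\in\mathbb R^n$, which can only help a method.

If $\psi$ is $C^2$, then so is $\psi^*$. For small $v$, the function $f_v$ is then $C^2$ near $x_v$ and has a positive definite Hessian there. It therefore satisfies all hypotheses of [1, Theorem 4.2].

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,3/4)$. Take its radial profile independent of $n$, and put

$$\beta_{z,c,r}(w):=\langle z,w-c\rangle\,\chi\big((w-c)/r\big).$$

There is an absolute constant $C_0\ge1$ such that

$$|\nabla\beta_{z,c,r}|\le C_0|z|,\qquad \|\nabla^2\beta_{z,c,r}\|\le C_0|z|/r,\qquad \nabla\beta_{z,c,r}=z\ \text{ on }B(c,r/2). \tag{2.5}$$

## 3 Correction Steps at an Arbitrary Tilt

An answer with residual $\rho$ places $S(v)$ in a ball of radius $\kappa\rho$. Calling at every point of a $\rho/(2L)$-net of this ball halves the residual, at a cost of at most $(C\Lambda)^n$ calls. The following algorithm obtains about $\log_2\Lambda$ halvings at a comparable cost. It excludes candidates modulo a fixed lattice, so that the exclusions remain useful as the ball shrinks.

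**Algorithm A** Periodic Search

*Input:* a pair $(S(w),w)$ and a number $\rho>0$ with $|w-v|\le\rho\le R$.

Put $P:=\rho/(L\sqrt n)$. A *cell of level $j$* is a half-open dyadic subcube of $[0,P)^n$ of side $2^{-j}P$. Initially no cell is discarded. For $j=0,\dots,\lfloor\log_2\Lambda\rfloor-1$:

1. Choose a cell of level $j$ that is not contained in a discarded cell. Let $z$ be its center.
2. Call at all points of $(z+P\mathbb Z^n)\cap B(S(w),2^{1-j}\kappa\rho)$.
3. If some answer has residual at most $2^{-j-1}\rho$, make it the current pair and pass to the next $j$. Otherwise discard the cell and return to step 1.

**Proposition 3.1** *Algorithm A produces an answer with residual at most $\Lambda^{-1/2}\rho$ after at most $3(11\Lambda)^n$ calls.*

*Proof* All trial points have norm at most $4\kappa R\le a$, so the calls are defined.

At level $j$ the current residual is at most $2^{-j}\rho$. Consider the cell of level $j$ that contains $S(v)$ modulo $P\mathbb Z^n$. Some lattice translate $s$ of its center satisfies $|s-S(v)|\le2^{-j-1}\rho/L$. Since $1/L\le\kappa$, this point lies in the ball of step 2. By (2.2), the call at $s$ passes the test in step 3. Thus no cell containing $S(v)$ modulo the lattice is ever discarded, and each level ends successfully. The final residual is at most $2^{-\lfloor\log_2\Lambda\rfloor}\rho\le\Lambda^{-1/2}\rho$.

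Place a cube of side $P$ around each point in step 2 and compare volumes. Since $\omega_n\le(2\pi e/n)^{n/2}$ and $2^{-j}\Lambda\ge1$, one cell of level $j$ costs at most

$$\omega_n\big(2^{1-j}\sqrt n\,\Lambda+\sqrt n/2\big)^n\le(11\Lambda)^n\,2^{-jn}$$

calls. The factor $2^{-jn}$ is the volume of the cell relative to $[0,P)^n$. The discarded cells are disjoint, so their relative volumes sum to at most $1$. Each level has one successful cell, and their relative volumes sum to at most $2$. □

Repeating Algorithm A and using (2.1) gives the following bound.

**Theorem 3.2** (upper bound for every tilt) *Let $|v|\le R$, $\Lambda\ge2$ and $0<\varepsilon<\kappa R$. For every correction step with constant $L$, repeated periodic search satisfies*

$$N(\varepsilon)\le3(11\Lambda)^n\left\lceil\frac{2\log(\kappa R/\varepsilon)}{\log\Lambda}\right\rceil.$$

Both the power of $\Lambda$ and the logarithm in the denominator are sharp.

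**Theorem 3.3** (lower bound for the worst case) *There are absolute constants $c,\Lambda_0>0$ with the following property. Let $\Lambda=\kappa L\ge\Lambda_0$ and let $v\ne0$ be small. For every method there are a function of the form (2.4) with $\kappa$-Lipschitz solution map, and a correction step with constant $L$, such that with probability one*

$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{(c\Lambda)^n}{\log\Lambda}.$$

*Proof* Put $\eta:=1/(4C_0)$, $\Lambda_0:=8/\eta$ and $\rho_j:=\Lambda^{-j}|v|$. Choose independent vectors $b_j$ uniformly in $B(0,\eta\kappa\rho_j)$, and define

$$\psi(w):=\frac\kappa4|w|^2+\sum_{j\ge0}\beta_{b_j,v,\rho_j}(w).$$

The series and its gradient converge uniformly. The Hessians of its terms are supported in disjoint annuli and have norm at most $\kappa/4$. Passing to the limit in the partial sums, we see that $\psi$ is $\kappa/4$-strongly convex and $S=\nabla\psi$ is $\kappa$-Lipschitz. All terms of the series vanish near $0$, so $S(0)=0$.

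Put $z_j:=\kappa v/2+b_0+\dots+b_j$. By (2.5), $S(v)=\lim z_j$, and

$$|S(v)-z_j|\le2\eta\kappa\rho_{j+1}\le\rho_j/L. \tag{3.1}$$

Let $w_j:=(1-\Lambda^{-j})v$. Since $|w_j-v|=\rho_j$, the germ of $S$ at $w_j$ depends only on $b_0,\dots,b_{j-1}$.

Define the *index* of $s$ as the least $j\ge0$ with $|s-z_j|\ge2\rho_j/L$, and answer the call at $s$ with $w_j$. By (3.1), this satisfies (2.2). If there is no such $j$, then $s=S(v)$. In that case the index is $\infty$ and we answer with $v$.

Let $\tau_j$ be the number of the first call whose index exceeds $j$. Let $\mathcal F_j$ be generated by the seed and $b_0,\dots,b_j$. Put $m:=\lfloor\frac12(\eta\Lambda/2)^n\rfloor$.

*Claim: $\tau_j$ is $\mathcal F_j$-measurable, and $\mathbb P(\tau_j\ge\tau_{j-1}+m\mid\mathcal F_{j-1})\ge1/2$ for $j\ge1$.*

Consider the modified run in which every call of index at least $j$ is answered with $w_j$. This run is $\mathcal F_{j-1}$-measurable. Its trial points agree with the true ones up to and including call $\tau_j$. In particular $\tau_{j-1}$ is $\mathcal F_{j-1}$-measurable, which proves the first assertion.

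If $\tau_j<\tau_{j-1}+m$, then one of the modified trial points numbered $\tau_{j-1},\dots,\tau_{j-1}+m-1$ lies within $2\rho_j/L$ of $z_{j-1}+b_j$. As $b_j$ is independent of $\mathcal F_{j-1}$, this has conditional probability at most $m(2/(\eta\Lambda))^n\le1/2$. The claim follows.

The strong law for bounded martingale differences now gives, almost surely,

$$\liminf_{j\to\infty}\frac{\tau_j}{j}\ge\frac m2\ge\frac18\Big(\frac{\eta\Lambda}2\Big)^n\ge\Big(\frac{\eta\Lambda}6\Big)^n.$$

Every answer before call $\tau_j$ has residual at least $\rho_j$, hence error at least $\kappa\rho_j/4$. Thus $N(\varepsilon)\ge\tau_j$ whenever $\varepsilon<\kappa\rho_j/4$. The largest such $j$ is $(1+o(1))\log(1/\varepsilon)/\log\Lambda$. This proves the bound with $c=\eta/6$ for the random function. By Fubini's theorem, it holds for some fixed sequence $(b_j)$ and almost every seed. □

**Remark 1** The correction step in Theorem 3.3 is not proximal. The theorem measures what can be deduced from (1.2) alone. Proximal steps with relative errors allow linear rates that do not depend on the dimension [11].

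## 4 Optimal Rates of Superlinear Convergence

We first show that the behavior in Theorem 3.3 is confined to a null set of tilts. For integers $t\ge2$, put

$$\ell_t:=\log t,\quad m_t:=\lceil\ell_t^3\rceil,\quad\theta_t:=\min\{\tfrac12,\ell_t^4t^{-1/n}\},\quad R_2:=R,\quad R_{t+1}:=\theta_t^{m_t}R_t. \tag{4.1}$$

Phase $t$ of the next algorithm reduces the bound on the residual from $R_t$ to $R_{t+1}$. The secant matrix $YD^{-1}$ takes the place of the inverse generalized Hessian.

**Algorithm B** A Safeguarded Secant Method

*Input:* the pair $(S(w),w)=(0,0)$.

For $t=2,3,\dots$, set $\theta:=\theta_t$ and initialize the $n\times n$ matrices $D:=\theta^2I$ and $Y:=0$. Then, for $i=0,\dots,m_t-1$:

1. Put $r:=\theta^iR_t$ and $c:=D^{-1}(w-v)/r$.
2. **Newton step.** If $\max_p|c_p|\le2$, call at $s:=S(w)-YD^{-1}(w-v)$. If the answer has residual at most $\theta r$, make it the current pair and pass to the next $i$.
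3. **Safeguard.** Starting from $(S(w),w)$ and the bound $r$, repeat Algorithm A until it gives an answer $(S(w'),w')$ with residual at most $\theta^2r$.
4. **Exchange.** If $|c_p|>2$ for some $p$, choose one such $p$. Replace column $p$ of $D$ by $(w-v)/r$, and column $p$ of $Y$ by $(S(w)-S(w'))/r$.
5. Make $(S(w'),w')$ the current pair.

**Theorem 4.1** (upper bound for almost every tilt) *Under the assumptions of Section 2.1, there is a null set $\mathcal N$ such that, for every $v\in B(0,R)\setminus\mathcal N$ and every correction step with constant $L$, Algorithm B satisfies*

$$N(\varepsilon)\le(n+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*The set $\mathcal N$ does not depend on the correction step.*

*Proof* Constants in this proof may depend on $n$, $\kappa$ and $L$. Each iteration begins with $|w-v|\le r$. Hence the columns of $D$ have norm at most $1$, and those of $Y$ have norm at most $2\kappa$. The trial point in step 2 equals $S(w)-rYc$ and has norm at most $(4n+2)\kappa R\le a$.

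*Claim 1: Phase $t$ has $O(\ell_t)$ exchanges and makes $O(m_t\ell_t)$ calls.*

An exchange multiplies $\det D$ by $c_p$, so $D$ stays invertible. Initially $\det D=\theta^{2n}$, and $|\det D|\le1$ always holds by Hadamard's inequality. There are therefore at most $2n\log_2(1/\theta)=O(\ell_t)$ exchanges. By Proposition 3.1, each safeguard costs $O(\ell_t)$ calls. This proves the claim.

The map $F:=\chi(\cdot/a)S$, extended by zero, is Lipschitz and compactly supported. It equals $S$ on $B(0,a/2)\supset B(v,R)$. Let $\kappa_1\ge\kappa$ be a Lipschitz constant for $F$. Call $t$ *flat at $v$* if there is a matrix $J$ with $\|J\|\le\kappa_1$ such that

$$|F(w)-F(v)-J(w-v)|\le\frac{\theta_t}{\ell_t}\,r\quad\text{whenever } r=\theta_t^iR_t,\ 0\le i<m_t,\ w\in B(v,r). \tag{4.2}$$

*Claim 2: If $t$ is large and flat at $v$, then phase $t$ makes at most $m_t+O(\ell_t^2)$ calls.*

Every column of $Y-JD$ has norm at most $\theta/\ell_t+\kappa_1\theta^2$. This is clear for the initial columns. For an exchanged column it follows from (4.2) and $|S(w')-S(v)|\le\kappa\theta^2r$. In step 2 we have

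$$s-S(v)=\big[S(w)-S(v)-J(w-v)\big]+r(JD-Y)c,$$

and therefore

$$|s-S(v)|\le(2n+1)\big(1/\ell_t+\kappa_1\theta\big)\theta r\le\theta r/L$$

for large $t$. By (2.2), every Newton step that is tried is accepted. The safeguard is thus used only in iterations with an exchange, and the claim follows from the proof of Claim 1.

By Lemma A.1, for almost every $v$ the sum of $\ell_t$ over the non-flat $t\le T$ is $o(T)$. For such $v$, the number of calls through phase $T$ is at most

$$\sum_{t\le T}m_t+O(T\ell_T^2)+o(Tm_T)=(1+o(1))\,T\ell_T^3.$$

On the other hand, (4.1) gives $\log(1/R_{T+1})=(1+o(1))\,T\ell_T^4/n$. Take the least $T$ with $\kappa R_{T+1}\le\varepsilon$. Then $\log(1/\varepsilon)\sim T\ell_T^4/n$ and $\log\log(1/\varepsilon)\sim\ell_T$, which yields the result. □

We turn to the lower bounds. The idea is to add an unknown vector $b$ to the solution map, and to replace $b$ by a rounded value on small balls around the points of each dyadic grid. An inexact proximal step has enough freedom to answer only at the centers of these balls. Each call then reveals few new digits of $b$.

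Fix $\lambda>0$ and $\sigma\in(0,1)$, and put

$$\Gamma:=\sqrt n\Big(1+\frac{\lambda+2}{\sigma\lambda}\Big)>2\sqrt n.$$

Let $(q_j)$ be a nondecreasing sequence of positive integers tending to infinity. Let $j_*\ge3$ be so large that

$$36\,\Gamma q_j2^{-q_j}<1\qquad(j\ge j_*). \tag{4.3}$$

With $\mathbf 1=(1,\dots,1)$, define for $j\ge j_*$

$$h_j:=2^{-j-q_j},\qquad r_j:=q_jh_j,\qquad G_j:=2^{-j}(\mathbb Z^n+\tfrac12\mathbf 1)-2^{-j_*-1}\mathbf 1.$$

The radii $r_j$ decrease, and $0\in G_{j_*}$. If $c\in G_j$ and $c'\in G_i$ with $i<j$, then each coordinate of $c-c'$ is an odd multiple of $2^{-j-1}$. Hence

$$|c-c'|\ge2^{-j-1}. \tag{4.4}$$

Let $K_j$ consist of the points $c\in G_j$ for which $B(c,r_j)$ meets no ball $B(c',r_i)$ with $c'\in G_i$ and $j_*\le i<j$. In particular $K_{j_*}=G_{j_*}$. By this definition and (4.3), the balls $B(c,r_j)$ with $j\ge j_*$ and $c\in K_j$ are pairwise disjoint. Put

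$$W:=\{v\in\mathbb R^n:\operatorname{dist}(v,G_j)>18\Gamma r_j\ \text{ for all }j\ge j_*\}.$$

For $b\in Q:=[0,h_{j_*})^n$, let $b_j:=h_j\lfloor b/h_j\rfloor$, with rounding in each coordinate. Then $b_{j_*}=0$ and $|b-b_j|\le\sqrt n\,h_j$. Moreover, $b_j$ determines $b_i$ for $i\le j$. Define

$$\Psi_b(w):=\langle b,w\rangle+\sum_{j\ge j_*}\sum_{c\in K_j}\beta_{b_j-b,\,c,\,r_j}(w).$$

By (2.5), the terms of level $j$ have Hessian norm at most $C_0\sqrt n/q_j$. Their values and gradients also tend uniformly to zero as $j\to\infty$. Since the supports are disjoint, the series converges in $C^2$. Thus $\Psi_b\in C^2$, and

$$\Psi_b(0)=0,\qquad\nabla\Psi_b(0)=0,\qquad\|\nabla^2\Psi_b\|\le C_0\sqrt n/q_{j_*}, \tag{4.5}$$

$$\nabla\Psi_b=b_j\ \text{ near each }c\in K_j,\qquad\nabla\Psi_b(v)=b\ \text{ for }v\in W. \tag{4.6}$$

**Proposition 4.2** (few digits per call) *Let $\psi^0\in C^2(\mathbb R^n)$ satisfy $\nabla\psi^0(0)=0$ and*

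$$\sup\|\nabla^2\psi^0-I\|+C_0\sqrt n/q_{j_*}\le1/2.$$

*For $v\in W$ and $b\in Q$, there is a $(\lambda,\sigma)$-proximal step for $S=\nabla(\psi^0+\Psi_b)$ with the following property. If $b$ is uniform in $Q$, then every method satisfies, almost surely,*

$$\liminf_{\varepsilon\to0}\frac{q_{j(\varepsilon)}}{j(\varepsilon)}N(\varepsilon)\ge1,\qquad\text{where }j(\varepsilon):=\lfloor\log_2(1/\varepsilon)\rfloor.$$

*Proof* Write $S^0:=\nabla\psi^0$ and $T(u):=S^0(v+u)-S^0(v)+\lambda u$. The map $T$ is the gradient of a strongly convex function. It is therefore a bijection of $\mathbb R^n$, with $T(0)=0$ and

$$\tfrac12|u-u'|\le|T(u)-T(u')|\le(\lambda+2)|u-u'|.$$

Given $s$, put $u_j:=T^{-1}(s-S^0(v)-b_j)$. The *level* of $s$ is the least $j\ge j_*$ with $|u_j|\ge\Gamma2^{-j}$. Answer the call with the point $c\in G_j$ nearest to $v+u_j$, breaking ties lexicographically. If there is no such $j$, then $s=S^0(v)+b=S(v)$. In that case the level is $\infty$ and we answer with $v$, which satisfies (2.3).

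*Claim 1: At a finite level $j$, we have $c\in K_j$ and $|c-v|\ge2^{1-j}$, and (2.3) holds for $w=c$.*

By the choice of $c$,

$$|c-v-u_j|\le\sqrt n\,2^{-j-1}. \tag{4.7}$$

Membership in $K_j$ is automatic for $j=j_*$, so let $j>j_*$. Minimality gives $|u_{j-1}|<2\Gamma2^{-j}$. Also $|u_j-u_{j-1}|\le2\sqrt n\,h_{j-1}\le\Gamma2^{-j}$. With (4.7), this yields $|c-v|\le4\Gamma2^{-j}$.

Suppose that $B(c,r_j)$ meets $B(c',r_i)$, where $c'\in G_i$ and $i<j$. By (4.4), $2^{-j-1}\le|c-c'|\le2r_i$. Hence $|v-c'|\le(16\Gamma+2)r_i\le18\Gamma r_i$, which contradicts $v\in W$. Thus $c\in K_j$.

At every finite level, (4.7) gives $|c-v|\ge(\Gamma-\sqrt n/2)2^{-j}\ge2^{1-j}$. Finally, (4.6) and the definition of $\Gamma$ give

$$|S(c)-s+\lambda(c-v)|=|T(c-v)-T(u_j)|\le(\lambda+2)\sqrt n\,2^{-j-1}\le\sigma\lambda|c-v|.$$

This proves Claim 1.

Fix the seed of the method. Put $J_0:=j_*$, and let $J_k$ be the largest level among the first $k$ calls. Define

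$$X_k:=\max\{0,\ J_{k+1}-J_k-q_{J_k}\}.$$

*Claim 2: Almost surely, all $J_k$ are finite and there is a finite $Z$ with $X_0+\dots+X_{k-1}\le Zk$ for all $k$.*

Let $\mathcal F_j$ be generated by $b_j$. These $\sigma$-fields increase. For a given $s$, the event that its level equals $j$ is determined by $b_j$. On this event, the answer $c$ and the germ $S^0+b_j$ of $S$ at $c$ are also determined by $b_j$. By induction, $J_k$ is a stopping time and $s^{k+1}$ is $\mathcal F_{J_k}$-measurable.

Condition on $\mathcal F_{J_k}$, on the event $J_k=j<\infty$. Then $b$ is uniform in a cube of side $h_j$. Let $x\ge0$ be an integer and put $i:=j+q_j+x$. If $X_k>x$, then the level of $s^{k+1}$ exceeds $i$. Hence $|u_i|<\Gamma2^{-i}$, and

$$|s^{k+1}-S^0(v)-b|\le|T(u_i)|+|b-b_i|\le\big((\lambda+2)\Gamma+\sqrt n\big)2^{-x}h_j.$$

Comparing volumes, we obtain

$$\mathbb P(X_k>x\mid\mathcal F_{J_k})\le C2^{-nx},$$

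where $C$ depends only on $n,\lambda,\sigma$. Thus $J_{k+1}$ is almost surely finite. Since $n\ge2$, we also get $\mathbb E(2^{X_k}\mid\mathcal F_{J_k})\le C_1$ for a constant $C_1$. It follows that $\mathbb E\,2^{X_0+\dots+X_{k-1}}\le C_1^k$. By Markov's inequality, $X_0+\dots+X_{k-1}$ exceeds $k\log_2(2C_1)$ with probability at most $2^{-k}$. The Borel–Cantelli lemma proves Claim 2.

The map $S$ is $1/2$-strongly monotone. By Claim 1, each of the first $k$ answers therefore has error at least $2^{-J_k}$. Suppose that $j(\varepsilon)>j_*$ and $N(\varepsilon)<\infty$. The least $k$ with $J_k\ge j(\varepsilon)$ then satisfies $k\le N(\varepsilon)$, and

$$j(\varepsilon)\le j_*+\sum_{i<k}(q_{J_i}+X_i)\le j_*+N(\varepsilon)\,(q_{j(\varepsilon)}+Z).$$

Since $q_j\to\infty$, the assertion follows. □

Smaller values of $q_j$ make the problem harder, but they enlarge the set of tilts excluded from $W$. The excluded volume is controlled by $\sum_j(q_j2^{-q_j})^n$, and this is where the constant $n$ comes from.

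**Theorem 4.3** (lower bound for almost every tilt) *Let $\lambda>0$, $\sigma\in(0,1)$ and $\delta\in(0,1/2]$. For every method there are a function of the form (2.4), with $\psi\in C^2$ and $\|\nabla^2\psi-I\|\le\delta$, and $(\lambda,\sigma)$-proximal steps for the problems $(P_v)$, such that for almost every small $v$, with probability one,*

$$N(\varepsilon)\ge(n-o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof* For $j\ge3$, take $q_j:=\lceil\frac1n\log_2j+2\log_2\log j\rceil$. Then

$$\frac{j(\varepsilon)}{q_{j(\varepsilon)}}=(n+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad(2^jr_j)^n\le\frac{C}{j(\log j)^n}.$$

For $\varrho\ge1$, at most $C(2^j\varrho)^n$ of the balls $B(c,18\Gamma r_j)$ with $c\in G_j$ meet $B(0,\varrho)$. Therefore

$$\operatorname{vol}\big(B(0,\varrho)\setminus W\big)\le C\varrho^n\sum_{j\ge j_*}\frac1{j(\log j)^n}, \tag{4.8}$$

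with $C$ independent of $j_*$. As $n\ge2$, the right side tends to zero when $j_*\to\infty$.

Choose starting levels $j_*^{(p)}\to\infty$, $p=1,2,\dots$, that satisfy (4.3) and

$$\sum_pC_0\sqrt n/q_{j_*^{(p)}}\le\delta.$$

Carry out the construction for each starting level, with independent uniform parameters $b^{(p)}$. Denote the resulting functions and sets by $\Psi^{(p)}$ and $W^{(p)}$. By (4.5), the series

$$\psi(w):=\tfrac12|w|^2+\sum_p\Psi^{(p)}(w)$$

converges in $C^2$ on bounded sets, with $\nabla\psi(0)=0$ and $\|\nabla^2\psi-I\|\le\delta$.

The sets $W^{(p)}$ do not depend on the parameters, and by (4.8) their union has full measure. For $v$ in this union, take the least $p$ with $v\in W^{(p)}$. Use the proximal step of Proposition 4.2 for $\Psi^{(p)}$, with $\psi^0:=\psi-\Psi^{(p)}$. For the remaining tilts, use the exact proximal step.

Fix $v$ in the union and condition on all parameters except $b^{(p)}$. Proposition 4.2 shows that the asserted bound holds almost surely. The steps are Borel functions of $s$, $v$ and the parameters. By Fubini's theorem, there is one choice of parameters for which the bound holds for almost every tilt and almost every seed. □

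At a single tilt, the excluded volume does not matter, and $q_j$ may grow as slowly as we please.

**Theorem 4.4** (no superlinear rate at the worst tilt) *Let $\lambda,\sigma,\delta$ be as in Theorem 4.3, and let $\Omega$ be a positive function with $\Omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. There are arbitrarily small tilts $v$ with the following property. For every method there are a function of the form (2.4), with $\psi\in C^2$ and $\|\nabla^2\psi-I\|\le\delta$, and a $(\lambda,\sigma)$-proximal step for $(P_v)$, such that with probability one*

$$N(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\Omega(\varepsilon)}\qquad\text{for all sufficiently small }\varepsilon.$$

*Proof* Take $q_j:=\max\{1,\lfloor\inf_{\varepsilon\le2^{-j}}\Omega(\varepsilon)\rfloor\}$. This sequence is nondecreasing and tends to infinity, and $q_{j(\varepsilon)}\le\Omega(\varepsilon)$ for small $\varepsilon$. Choose any $j_*$ so large that (4.3) holds and $C_0\sqrt n/q_{j_*}\le\delta$. Put $v:=2^{-j_*-1}\mathbf 1$.

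For $c\in G_j$, each coordinate of $v-c$ is an odd multiple of $2^{-j-1}$. By (4.3), $\operatorname{dist}(v,G_j)\ge2^{-j-1}>18\Gamma r_j$, so $v\in W$. Apply Proposition 4.2 with $\psi^0=\frac12|\cdot|^2$, and fix $b$ by Fubini's theorem. The result follows because $j(\varepsilon)/\log(1/\varepsilon)\to1/\log2>1$. □

**Remark 2** The functions in Theorems 4.3 and 4.4 satisfy the hypotheses of [1, Theorem 4.2] at every small tilt. The conclusion of that theorem therefore cannot be strengthened to any prescribed superlinear rate. For every $\gamma>1/n$, even the error bound $k^{-\gamma k}$ can fail for almost every tilt.

**Remark 3** Algorithm B is designed to identify the optimal rate. Its safeguard is exponential in $n$, and the asymptotic regime begins only at very high accuracy. We make no claim of practical efficiency.

## 5 Conclusions

We determined the number of correction steps required near a Riemannian tilt stable minimizer, in dimension $n\ge2$, by methods that use local information on the subdifferential graph. Without semismoothness and for large $\kappa L$, each digit of accuracy costs $(\kappa L)^n/\log(\kappa L)$ steps in the worst case, up to a factor $C^n$. For almost every tilt, the optimal error after $k$ steps is $k^{-(1/n+o(1))k}$, with or without semismoothness. The lower bounds of Section 4 do not cover methods that also use function values, or proximal steps that are exact or have a vanishing tolerance.

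## Appendix A Appendix

**Lemma A.1** *Let $n\ge2$ and let $F:\mathbb R^n\to\mathbb R^n$ be $\kappa_1$-Lipschitz with compact support. Define flatness by (4.1) and (4.2). Then, for almost every $v$,*

$$\sum_{t\le T,\ t\text{ not flat at }v}\ell_t=o(T).$$

*Proof* Constants may depend on $n$ and $\kappa_1$. Let $F_\varrho$ be the convolution of $F$ with the Gaussian of covariance $\varrho^2I$. Then

$$|F-F_\varrho|\le C\varrho,\qquad\|DF_\varrho\|\le\kappa_1,\qquad\|D^2F_\varrho\|\le C/\varrho. \tag{A1}$$

For $t\ge3$, put $g_t:=F_{R_{t+2}}-F_{R_{t-1}}$. The corresponding Fourier multipliers

$$e^{-R_{t+2}^2|\xi|^2/2}-e^{-R_{t-1}^2|\xi|^2/2}$$

lie in $[0,1]$, and their sum over $t$ is at most $3$. Plancherel's theorem gives $\sum_t\int\|Dg_t\|^2<\infty$. Since $\|Dg_t\|\le2\kappa_1$ and $n\ge2$, also $\sum_t\int\|Dg_t\|^n<\infty$. Define

$$E_t(v):=\sum_{i=0}^{m_t-1}(\theta_t^iR_t)^{-n}\int_{B(v,\theta_t^iR_t)}\|Dg_t\|^n.$$

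By Fubini's theorem, $\int E_t(v)\,dv=\omega_nm_t\int\|Dg_t\|^n$. Hence

$$\sum_tE_t(v)/m_t<\infty\quad\text{for almost every }v. \tag{A2}$$

Let $r=\theta_t^iR_t$ with $0\le i<m_t$, and let $B=B(v,r)$. The potential estimate [22, Lemma 7.16] states that a smooth map $g$ with mean $g_B$ over $B$ satisfies

$$|g(w)-g_B|\le C\int_B\|Dg(y)\|\,|w-y|^{1-n}\,dy\qquad(w\in B).$$

Apply it to $g_t$. The region $|w-y|\le r/t$ contributes at most $Cr/t$. By Hölder's inequality, the remaining region contributes at most

$$C\Big(\int_B\|Dg_t\|^n\Big)^{1/n}\Big(\int_{r/t\le|z|\le2r}|z|^{-n}dz\Big)^{1-1/n}\le Cr\ell_tE_t(v)^{1/n}.$$

Now write $F=(F-F_{R_{t+2}})+g_t+F_{R_{t-1}}$ and take $J:=DF_{R_{t-1}}(v)$. For large $t$ we have $R_{t+2}\le r/t$ and $r\le R_{t-1}/t$. Together with (A1), the preceding estimates give

$$|F(w)-F(v)-J(w-v)|\le Cr\big(1/t+\ell_tE_t(v)^{1/n}\big)\qquad(w\in B).$$

For large $t$, we have $\theta_t/\ell_t=\ell_t^3t^{-1/n}$. If such a $t$ is not flat at $v$, it follows that $E_t(v)\ge c\,\ell_t^{2n}/t$. Since $2n-3\ge1$, this implies $E_t(v)/m_t\ge c'\ell_t/t$, where $c,c'>0$ are constants. By (A2), for almost every $v$ the sum of $\ell_t/t$ over the non-flat $t$ is finite. Kronecker's lemma completes the proof. □

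## References

[1] Shi, Z., Chao, M.: Tilt stability on Riemannian manifolds with application to convergence analysis of generalized Riemannian Newton method. Preprint

[2] Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM Journal on Optimization **8**(2), 287–299 (1998)

[3] Kummer, B.: Newton's method for non-differentiable functions. In: Advances in Mathematical Optimization, pp. 114–125. Akademie-Verlag, Berlin (1988)

[4] Qi, L., Sun, J.: A nonsmooth version of Newton's method. Mathematical Programming **58**, 353–367 (1993)

[5] Gfrerer, H., Outrata, J.V.: On a semismooth\* Newton method for solving generalized equations. SIAM Journal on Optimization **31**(1), 489–517 (2021)

[6] Mordukhovich, B.S., Sarabi, M.E.: Generalized Newton algorithms for tilt-stable minimizers in nonsmooth optimization. SIAM Journal on Optimization **31**(2), 1184–1214 (2021)

[7] Roubal, T.: On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177 (2026)

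[8] Ding, C., Feng, F., Li, X.: Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551 (2026)

[9] Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026)

[10] Gfrerer, H., Outrata, J.V.: On the role of semismoothness in nonsmooth numerical analysis: Theory. arXiv:2405.14637 (2024)

[11] Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. Journal of Convex Analysis **6**(1), 59–70 (1999)

[12] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[13] Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Mathematical Programming **194**, 159–190 (2022)

[14] Chen, Y.: Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730 (2026)

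[15] Novak, E., Ritter, K., Woźniakowski, H.: Average-case optimality of a hybrid secant-bisection method. Mathematics of Computation **64**, 1517–1539 (1995)

[16] Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proceedings of the American Mathematical Society **139**, 2519–2527 (2011)

[17] Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)

[18] Dorronsoro, J.R.: A characterization of potential spaces. Proceedings of the American Mathematical Society **95**, 21–31 (1985)

[19] Azzam, J., Schul, R.: An analyst's traveling salesman theorem for sets of dimension larger than one. Mathematische Annalen **370**, 1389–1476 (2018)

[20] Wolfe, P.: The secant method for simultaneous nonlinear equations. Communications of the ACM **2**(12), 12–13 (1959)

[21] Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. Journal of Computer and System Sciences **74**(1), 97–114 (2008)

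[22] Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
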